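# State-Dependent Block-Fading Gaussian Channel with Common Reconstruction: The Cost of Learning the Fading Causally

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message and a common reconstruction of an additive i.i.d. Gaussian state are conveyed over a Gaussian channel. The channel gain is positive, has a finite logarithmic moment, and is i.i.d. across blocks of $L$ symbols. The transmitter knows the whole state in advance. Both terminals learn each gain when its block begins, and the transmitter then forms its input and its reconstruction for that block. Whenever the capacity with all gains known in advance is positive, we show that the causal capacity falls short of it by $(\beta+o(1))\frac{\log L}{2L}$. Here $\beta$ is the probability that the distortion optimally assigned to the current gain is below its essential supremum. The loss is positive for every $L$ if $\beta>0$, and zero otherwise. In particular, without a reconstruction requirement, known interference is free if and only if the water-filling signal-to-noise ratio is constant or takes two reciprocal values. A forecast of the gains, however accurate, leaves $\beta$ unchanged unless it can exclude some gains with certainty.

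## I. Introduction

Interference that the transmitter knows in advance need not reduce the rate of communication. The general coding theorem is due to Gel'fand and Pinsker [1], and Costa [2] showed that an additive Gaussian state on a Gaussian channel costs nothing. In [3], the receiver must also estimate the state. Steinberg [4] added the common reconstruction (CR) constraint, under which the transmitter must know the receiver's estimate.

Ramachandran [5] recently posed the CR problem for the block-fading channel $Y=GX+S+Z$. His model combines two kinds of side information: the encoder knows the entire state sequence, but sees only the current gain. The formula in [5] uses one distortion for all gains and does not involve the length of a fading block. We ask what the transmitter loses by not knowing the future gains.

Without the state it loses nothing, since it can multiplex one code per gain value [6]; see [7] for a general equivalence of this kind. With a state, multiplexing fails. A dirty paper code needs in advance the state symbols that it will meet, and the future gains decide which symbols these are. Work on fading dirty paper channels, such as [8], [9], concerns a different obstacle, namely that the current gain is not known exactly. Causal gain knowledge in the wideband limit is studied in [10]. Closest to our question is the work of Erez, Shamai and Zamir [11], who bound the loss from limited look-ahead on the *interference* by the shaping loss of a lattice. A redundancy of $\frac{\log L}{2L}$ in dimension $L$ is familiar from lossy compression [12] and channel simulation [13], [14].

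Our main result (Theorem 1) is that, for i.i.d. gains and reconstructions formed block by block, the loss is $(\beta+o(1))\frac{\log L}{2L}$ with an explicit $\beta$. It holds under the mild conditions of Section II. The coefficient has a simple interpretation. A long code must describe each block of the state before its gain is known. A description that is too coarse can be refined within the block at an extra cost of $\frac12\log L$, whereas one that is too fine wastes order $L$. The code should therefore prepare for the gains that call for the coarsest description, however rare they are, and pay on all the others.

The difficulty lies in the converse. The lower bounds in [12]–[14] concern a given memoryless source. Here the look-ahead on the state is unlimited, so the encoder can design the conditional law of each block. It might, for instance, use a mixture of narrow Gaussians that resembles one wide Gaussian. Theorem 2 shows that no law serves two resolutions at a smaller leading cost.

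*Notations:* Logarithms are natural. We write $A^j=(A_1,\dots,A_j)$ and $A_i^j=(A_i,\dots,A_j)$. The Euclidean norm is $\|\cdot\|$, and $\varphi_v$ is the density of $\mathcal N(0,vI)$. For a law $\nu$ that may depend on $V$, we write $\mathrm{KL}(S|V\,\|\,\nu)$ for the divergence of $P_{S|V}$ from $\nu$, averaged over $V$. All spaces are standard Borel and all maps are measurable.

## II. Channel Model and Key Results

Transmission occupies $N$ blocks of length $L$, and $n=NL$. In block $j$,

$$Y_j=G_jX_j+S_j+Z_j\in\mathbb R^L, \tag{1}$$

where $S_j\sim\mathcal N(0,QI)$ with $Q>0$, and $Z_j\sim\mathcal N(0,I)$. The gain $G_j$ is revealed to both terminals at the start of block $j$. We assume throughout that

$$G>0\ \text{ a.s.},\qquad \mathbb E\log(1+G)<\infty .$$

We also allow forecasts $F^N$, known to both terminals before transmission. The pairs $(F_j,G_j)$, the states and the noises form three independent i.i.d. sequences. A constant $F$ means no forecast, as in [5], and $F=G$ means that the gains are known in advance. Fix a power $P>0$ and a distortion $0<D\le Q$.

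**Definition 1.** In an $(N,R,D,\epsilon)$ scheme, the message $M$ is uniform on $\{1,\dots,\lceil e^{nR}\rceil\}$ and independent of the above sequences. The transmitter forms

$$(X_j,\hat S_j)=\mathcal E_j(M,S^N,F^N,G^j),$$

and the receiver forms $(\hat M,\hat S^N_{\rm dec})$ from $(Y^N,F^N,G^N)$. We require

$$\mathbb E\|X^N\|^2\le nP,\qquad \mathbb E\|S^N-\hat S^N_{\rm dec}\|^2\le n(D+\epsilon),\qquad \mathbb P\{(\hat M,\hat S^N_{\rm dec})\ne(M,\hat S^N)\}\le\epsilon .$$

The capacity $C_L(D)$ is the supremum of the rates $R\ge0$ for which such schemes exist for every $\epsilon>0$ and arbitrarily large $N$. It is $-\infty$ if there is no such rate.

This extends the definition in [5] by letting the transmitter remember past gains. At $D=Q$ one may take $\hat S=0$, so $C_L(Q)$ is the ordinary capacity.

To define the benchmark, let $\xi_1,\xi_2,Z$ be independent standard normal scalars. For $(x_1,x_2,d)\in\mathbb R^2\times(0,Q]$, consider the test triple

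$$\hat S=\sqrt{Q-d}\,\xi_1,\qquad S=\hat S+\sqrt d\,\xi_2,\qquad X=x_1\xi_1+x_2\xi_2 . \tag{2}$$

Put $Y=gX+S+Z$, $w_1=\sqrt{Q-d}+gx_1$ and $w_2=\sqrt d+gx_2$. The rate of the triple is

$$r_g(x_1,x_2,d)=I(\xi_1;Y)-I(\xi_1;S)=\frac12\log\frac{d\,(1+w_1^2+w_2^2)}{Q\,(1+w_2^2)} .$$

This is the rate function of [5] with $x_i=\rho_i\sqrt{P(g)}$ and $\rho_1^2+\rho_2^2=1$. Let

$$\bar C(D)=\sup\{\mathbb E\,r_G:\ \mathbb E[x_1^2+x_2^2]\le P,\ \mathbb E\,d\le D\}, \tag{3}$$

where all three parameters may depend on $G$. By Lemma 1 below, the optimal policy exists and is a.s. unique. Let $d(g)$ be its distortion at gain $g$, and let $d_*(f)$ be the essential supremum of $d(G)$ given $F=f$. Define

$$\beta=\mathbb P\{d(G)<d_*(F)\}. \tag{4}$$

**Theorem 1.** *Suppose that $\bar C(D)>0$.*

*(i) As $L\to\infty$,*

$$C_L(D)=\bar C(D)-\beta\,\frac{\log L}{2L}+o\!\left(\frac{\log L}{L}\right).$$

*If $(F,G)$ takes finitely many values, the remainder is $O(L^{-1}\log\log L)$.*

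*(ii) For every $L$ at which the right side is positive,*

$$C_L(D)\ge\bar C(D)-\beta\,\frac{\log L+8}{2L}.$$

*(iii) For every $L\ge1$ we have $C_L(D)\le\bar C(D)$, with equality if and only if $\beta=0$.*

*Proof.* Section III proves (ii), and Section IV supplies the upper bounds. ∎

Taking $F=G$ shows that $\bar C(D)$ is the capacity when the gains are known in advance. When $\beta>0$, the capacity depends on $L$, so no formula free of $L$ describes this model at all coherence lengths.

The coefficient $\beta$ depends on a forecast only through the gains that it excludes. If the conditional law of $G$ given $F$ a.s. has the same null sets as the law of $G$, then $\beta$ is the same as with no forecast. In contrast, a forecast that equals $G$ but is independently erased with probability $\varepsilon$ multiplies $\beta$ by $\varepsilon$.

**Corollary 1.** *Let $D=Q$, with no forecast. Let $t(g)=(g^2/\lambda-1)^+$ be the water-filling signal-to-noise ratio, where $\mathbb E[t(G)/G^2]=P$. Then $\bar C(Q)$ is the interference-free capacity $\frac12\mathbb E\log(1+t(G))$, and*

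$$\frac1{d(g)}=\frac1Q+\frac{t(g)}{(1+t(g))^2},\qquad \beta=\mathbb P\{|\log t(G)|<\operatorname{ess\,sup}|\log t(G)|\}, \tag{5}$$

*with $|\log0|=\infty$. For each $L$, the interference costs nothing if and only if $t(G)\in\{t_0,1/t_0\}$ a.s. for some $t_0>0$.*

The converse rests on the following inequality. For $a\in(0,1]$ and $d\in(0,Q]$, set

$$v=\frac d{1+a^2d},\qquad b=av . \tag{6}$$

These are the posterior variance and the regression coefficient of a Gaussian $S$ of variance $d$ observed through $aS+Z$.

**Theorem 2.** *Let $L\ge3$. Let $(U,S)$ have any joint law with $S\in\mathbb R^L$, and let $Z\sim\mathcal N(0,I)$ be independent of it. Let $0<d_2<d_1\le Q$ and $a_1,a_2\in(0,1]$, with $v_i,b_i$ as in (6). For $i=1,2$, let $K_i$ be a countably valued function of $(U,S)$, and set $V_i=(U,K_i)$. For arbitrary maps $\phi_i,m_i$ into $\mathbb R^L$, put*

$$Y_i=\phi_i(U,S)+Z,\qquad \delta_i=\mathrm{KL}\big(S|V_i,Y_i\,\big\|\,\mathcal N(b_iY_i+m_i(V_i),v_iI)\big).$$

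*Then, for a constant $c_Q\in(0,1]$ depending only on $Q$,*

$$(1+\delta_1+\delta_2)\,e^{\delta_2}\ \ge\ c_Q\Big(1-\frac{d_2}{d_1}\Big)\frac{\sqrt L}{\log^3L}. \tag{7}$$

## III. Achievability Proof of Theorem 1

### A. The optimal test triple

For $g,\lambda>0$ and $\gamma\ge0$, let $\ell_g^*$ be the supremum of $\ell_g=2r_g-\lambda(x_1^2+x_2^2)-\gamma d$.

**Lemma 1.** *(a) The maximizer of $\ell_g$ exists and is unique. Its triple satisfies*

$$S+gX=a(S-\hat S)+k\hat S \tag{8}$$

*for some $a\in(0,1]$ and real $k$. If $d=Q$, then $X=\hat S=0$.*

*(b) Take $d,a,v,b$ from this maximizer and (6). Let $S\sim\mathcal N(0,QI_L)$ be jointly distributed with $(V,X)$, and let $\hat S$ be a function of $V$. Assume that $X$ and $\hat S$ are square integrable, and let $Y=gX+S+Z$ with independent noise. Put*

$$\delta=\mathrm{KL}\big(S|V,Y\,\big\|\,\mathcal N(bY+\gamma d\hat S,vI)\big). \tag{9}$$

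*Then*

$$h(Y)+h(S|V,Y)-h(S)-h(Z)\le\tfrac12\big(L\ell_g^*+\lambda\mathbb E\|X\|^2+\gamma\mathbb E\|S-\hat S\|^2\big)-\delta . \tag{10}$$

*(c) For some $\lambda>0$ and $\gamma\ge0$, these maximizers form the a.s. unique optimal policy in (3). This policy uses power $P$, and*

$$\gamma\,(D-\mathbb E\,d(G))=0,\qquad 2\bar C(D)=\mathbb E\ell_G^*+\lambda P+\gamma D .$$

*Proof.* A maximizer exists because $\ell_g\to-\infty$ as $d\to0$ or $x_1^2+x_2^2\to\infty$. Fix one, and write

$$\sigma^2=1+w_1^2+w_2^2,\qquad \tau=\lambda/g^2,\qquad \mu=\tau-\sigma^{-2}.$$

We first prove (8), together with two further claims. The first is that the triple has $\mathbb E[S|\hat S,Y]=bY+\gamma d\hat S$. The second is that, for some $\theta$ and all real $s,w,\hat s$,

$$\frac{w^2}{\sigma^2}+\frac{(s-bw-\gamma d\hat s)^2}{v}\le\tau(w-s)^2+\gamma(s-\hat s)^2+\theta s^2, \tag{11}$$

with equality at $(S,S+gX,\hat S)$.

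*Case $d<Q$.* Put $k=w_1/\sqrt{Q-d}$ and $a=w_2/\sqrt d$. Here $k\ge0$, since otherwise changing the sign of $w_1$ saves power. In these coordinates,

$$\ell_g=\log\big(1+k^2(Q-d)+a^2d\big)+\log\frac vQ-\tau\big[(k-1)^2(Q-d)+(a-1)^2d\big]-\gamma d .$$

Stationarity in $k$ gives $\mu k=\tau$. Hence $\mu>0$, and

$$\tau(w-s)^2-w^2/\sigma^2=\mu(w-ks)^2+\tau(1-k)s^2 . \tag{12}$$

Stationarity in $a$ and $d$, simplified by (12), gives

$$\mu(k-a)=b/d,\qquad \gamma=v/d^2-\mu(k-a)^2 .$$

Thus $a=\tau/(\mu+v/d)$, which lies in $(0,1]$ because $v/d\ge\sigma^{-2}$. Using $v/d=1-ab$, we also obtain

$$\gamma d=1-bk,\qquad v=\gamma d^2+b^2/\mu .$$

The first identity gives $\mathbb E[S|\hat S,Y]=\hat S+b(Y-k\hat S)=bY+\gamma d\hat S$. By the Cauchy–Schwarz inequality,

$$(s-bw-\gamma d\hat s)^2=\big(\gamma d(s-\hat s)-b(w-ks)\big)^2\le v\big(\gamma(s-\hat s)^2+\mu(w-ks)^2\big).$$

Equality holds when $w-ks=(a-k)(s-\hat s)$, which is (8). With (12), this proves (11) for $\theta=\tau(k-1)$.

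*Case $d=Q$.* Suppose that $w_1\ne0$. Replacing $(d,w_1,w_2)$ by $(Q-\varepsilon^2,|w_1|,w_2)$ increases $\ell_g$ by $2\tau|w_1|\varepsilon+O(\varepsilon^2)$, a contradiction. So $w_1=0$, whence $r_g=0$ and $x_2=0$. Thus $X=\hat S=0$, $\sigma^2=1+Q$, and we take $a=k=1$, so that $b=v=Q/(1+Q)$. The first claim is immediate.

Expanding $\ell_g$ at $d=Q-\varepsilon^2z^2$, $gx_1=\varepsilon y$, $x_2=0$ shows that

$$\mu y^2-\frac{2yz}{1+Q}+\Big(\frac1{Q(1+Q)}-\gamma\Big)z^2\ge0\quad\text{for all }y,z.$$

Hence $\mu>0$ and $\gamma Q^2+b^2/\mu\le v$. With $y=w-s$, the left side of (11) equals

$$s^2/Q-2\gamma s\hat s+y^2/\sigma^2+(by+\gamma Q\hat s)^2/v .$$

The last term is at most $\mu y^2+\gamma\hat s^2$ by Cauchy–Schwarz. This gives (11) for $\theta=1/Q-\gamma$, with equality at $y=\hat s=0$.

*Part (b).* We have

$$h(Y)\le\frac L2\log(2\pi\sigma^2)+\frac{\mathbb E\|Y\|^2}{2\sigma^2},\qquad h(S|V,Y)=\frac L2\log(2\pi v)+\frac{\mathbb E\|S-bY-\gamma d\hat S\|^2}{2v}-\delta .$$

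Add these, average out $Z$, and apply (11) to each coordinate. The result is (10) with the constant $\log(\sigma^2v/Q)-2+\sigma^{-2}+b^2/v+\theta Q$ in place of $\ell_g^*$. For the maximizing triple with $V=\hat S$, every step is an equality, $\delta=0$, and the left side of (10) is $r_g$. The constant therefore equals $\ell_g^*$.

*Uniqueness.* Apply (10) to the triple of any other maximizer, with $V$ its reconstruction. This forces $\delta=0$. The two maximizers then have the same $v$ and $b$, hence the same $a$ and $d$. If $d<Q$, they also share $k=(1-\gamma d)/b$.

*Part (c).* Let $\Lambda(\lambda,\gamma)=\mathbb E\ell_G^*+\lambda P+\gamma D$ on $(0,\infty)\times[0,\infty)$. It is finite by the moment assumption, convex, and Lipschitz in $\gamma$. For every $x\ge0$,

$$\Lambda(\lambda,\gamma)\ge2\mathbb E\,r_G(x,0,D/2)+\lambda(P-x^2)+\gamma D/2 .$$

Taking $x=0$ shows that $\Lambda\to\infty$ as $\lambda+\gamma\to\infty$. Taking $x$ large shows the same as $\lambda\to0$. So $\Lambda$ has a minimizer.

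By uniqueness, the maximizer of $\ell_g$ is continuous in $(g,\lambda,\gamma)$. The derivatives of $\ell_g^*$ in $\lambda$ and $\gamma$ are therefore $-(x_1^2+x_2^2)$ and $-d$. Convexity permits differentiation under the expectation, by monotone convergence. At the minimizer of $\Lambda$ we obtain power $P$, $\mathbb E\,d(G)\le D$ and $\gamma(D-\mathbb E\,d(G))=0$. Every feasible policy satisfies $2\mathbb E\,r_G\le\Lambda$. This policy attains equality, and equality requires maximizing $\ell_G$ a.s. ∎

We fix these multipliers from now on.

*Proof of Corollary 1.* If $\gamma>0$, then $d(G)=Q$ a.s. and no power is used, contrary to Lemma 1(c). So $\gamma=0$. A triple of power $t/g^2$ has $r_g\le I(\xi_1;Y|S)\le\frac12\log(1+t)$. Equality holds for Costa's choice [2], in which $X$ is independent of $S$ and $\hat S=\mathbb E[S\,|\,gX+\frac t{1+t}S]$. Its distortion is given by (5). Maximizing $\log(1+t)-\lambda t/g^2$ gives $t(g)$. Finally, $t/(1+t)^2=(2+2\cosh\log t)^{-1}$ is strictly decreasing in $|\log t|$, and Theorem 1(iii) gives the last assertion. ∎

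### A Gel'fand–Pinsker code with causal refinement

Let $S\sim\mathcal N(0,QI_L)$ be independent of $F$, and let $(U,S)-F-G$ be a Markov chain. Let $X\in\mathbb R^L$ and $K\in\mathbb N$ be functions of $(U,S,F,G)$. Let $\hat S$ be a function of $(U,K,F,G)$, and let $Y=GX+S+Z$.

**Lemma 2.** *Suppose that $\mathbb E\|X\|^2\le LP$ and $\mathbb E\|S-\hat S\|^2\le LD$. If*

$$R_0=I(U;Y,F,G)-I(U;S,F)-H(K|U,Y,F,G)$$

*is positive and its three terms are finite, then $C_L(D)\ge R_0/L$.*

*Proof.* Fix a small $\eta>0$. Clip the coordinates of $\hat S$ at a level high enough that the distortion per symbol is at most $D+\eta$.

Consider a frame of $N$ blocks. Put $R'=I(U;S,F)+\eta$ and $R''=I(U;Y,F,G)-R'-\eta$. For each of $e^{NR''}$ messages, draw $e^{NR'}$ codewords from $P_U^{\otimes N}$. In an ideal experiment, a codeword of the given message is chosen uniformly, and $(S^N,F^N)$ is generated from it through $P_{S,F|U}$. The actual encoder chooses the codeword from the posterior of this experiment, given the actual $(S^N,F^N)$. As each gain arrives, it computes $K_j$, $X_j$ and $\hat S_j$.

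The soft-covering lemma [15] concerns a memoryless channel driven by a uniformly chosen word of an i.i.d. codebook. It states that the output law approaches the i.i.d. output law in expected total variation if the codebook rate exceeds the mutual information. Since $R'>I(U;S,F)$, the actual and ideal experiments are at vanishing total variation distance.

In the ideal experiment, averaged over the codebook, the blocks are i.i.d. Since $R'+R''<I(U;Y,F,G)$, the receiver recovers the codeword with probability tending to one. It also recovers $K^N$, and hence $\hat S^N$, once it is given a random bin index of $K^N$ of rate $H(K|U,Y,F,G)+\eta$ per block. The empirical power and distortion obey the law of large numbers.

Use $B$ frames with independent codebooks, and include each bin index in the message of the next frame. Both terminals set $\hat S=0$ in the last frame. Append one silent frame, also with $\hat S=0$. The energy then exceeds its budget with vanishing probability, and the transmitter falls silent if it is about to do so.

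Fix codebooks, bins and encoder randomness for which the probability of an error or of excess empirical distortion vanishes. Since the reconstructions are bounded, this event contributes negligibly to the mean distortion. The rate per block is at least $\frac B{B+1}(R_0-3\eta)$. Let $N\to\infty$, then $B\to\infty$ and $\eta\to0$. ∎

To choose $K$, we use the Poisson functional representation [16], [17]. Let $\Theta=(\Gamma_i,\Xi_i)_{i\ge1}$ consist of the arrival times of a unit-rate Poisson process and independent marks with law $\nu$. Given a probability density $\varrho$ with respect to $\nu$, put $K=\arg\min_i\Gamma_i/\varrho(\Xi_i)$. The cited results state that

$$\Xi_K\sim\varrho\,\nu,\qquad \mathbb E[K\,|\,\Xi_K]\le1+\varrho(\Xi_K). \tag{13}$$

The next lemma is an explicit version of the $\frac12\log L$ redundancy found by Sriramu and Wagner [13].

**Lemma 3.** *Let $\varrho$ be random and independent of $\Theta$. If $\imath=\log\varrho(\Xi_K)$ has mean $I_0$ and variance at most $L$, then $H(K)\le I_0+\frac12\log L+4$.*

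*Proof.* The function $\psi(z)=z+|z-I_0|/\sqrt L$ is nondecreasing and 2-Lipschitz. Therefore

$$\sum_{i\ge1}e^{-\psi(\log i)}\le\int_0^\infty e^{-\psi(\log x)}\,dx=2\sqrt L,$$

so $H(K)\le\mathbb E\psi(\log K)+\log(2\sqrt L)$. Also, $\psi(\log K)\le\psi(\imath)+2\log(1+Ke^{-\imath})$. We have $\mathbb E\psi(\imath)\le I_0+1$, and (13) gives $\mathbb E[Ke^{-\imath}]\le1+\mathbb Ee^{-\imath}\le2$. Jensen's inequality finishes the proof, since $1+\log2+2\log3<4$. ∎

We now describe the state in two successive Gaussian stages [18]. Take $\nu=\mathcal N(0,I_L)$. Let $A,A'\sim\nu$, $\Theta$ and $(F,G)$ be independent. With $d_*=d_*(F)$, set

$$U=(A,\Theta),\qquad S=\sqrt{Q-d_*}\,A+\sqrt{d_*}\,A' .$$

Write $d=d(G)$, so that $d\le d_*$ a.s. If $d=d_*$, take $K=1$. Otherwise choose $K$ by the Poisson representation with target law $\mathcal N(\sqrt{1-d/d_*}\,A',(d/d_*)I)$. In both cases put

$$\hat S=\sqrt{Q-d_*}\,A+\sqrt{d_*-d}\,\Xi_K,$$

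and define $X$ by (8).

Given $(F,G)$, the coordinates of $(S,X,\hat S)$ are i.i.d. copies of the optimal triple. So the power and distortion constraints hold. When $d<d_*$, the information density in Lemma 3 has mean $\frac L2\log(d_*/d)$ and variance $L(1-d/d_*)$. Hence

$$I(U;S|F)=\frac L2\mathbb E\log\frac Q{d_*},\qquad H(K|F,G)\le\frac L2\mathbb E\log\frac{d_*}d+\beta\Big(\frac12\log L+4\Big).$$

Moreover, $I(\hat S;Y|F,G)=L\bar C(D)+\frac L2\mathbb E\log(Q/d)$. All these quantities are finite, because $h(Y|G)<\infty$ by the power and moment assumptions. Since $U$ is independent of $(F,G)$,

$$\begin{aligned}R_0&=I(U,K;Y|F,G)-I(U;S|F)-H(K|U,F,G)\\&\ge I(\hat S;Y|F,G)-I(U;S|F)-H(K|F,G)\\&\ge L\bar C(D)-\beta\big(\tfrac12\log L+4\big).\end{aligned}$$

Lemma 2 now gives Theorem 1(ii).

## IV. Converse Proof of Theorem 1

### A. Reduction to one block

An *$L$-strategy* consists of a pair $(U,S)$ and maps $x(u,s,g)$ and $\hat s(u,s,g)$ into $\mathbb R^L$, the second with finite range. We require that $U$ determine $F$, that $S\sim\mathcal N(0,QI_L)$ be independent of $F$, and that $(U,S)-F-G$ be a Markov chain.

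Let $\delta(f,g)$ be the divergence (9) with $V=(U,\hat S)$, conditional on $(F,G)=(f,g)$. For fixed $f$, the law of $(U,S)$ is the same for every $g$. Put

$$\Delta_L=\inf\mathbb E\,\delta(F,G),$$

where the infimum is over all $L$-strategies.

**Lemma 4.** $C_L(D)\le\bar C(D)-\Delta_L/L$.

*Proof.* Fix $\eta>0$ and an $(N,R,D,\epsilon)$ scheme. Clip every coordinate of both reconstructions to $[-B,B]$ and round it to a finite grid. The error in estimating a value $s$ grows by at most $(|s|-B)^+$ plus the mesh. For $B$ and a grid depending only on $\eta$ and $Q$, the transmitter's reconstruction therefore has distortion at most

$$D'=\big(\sqrt{D+\epsilon}+\eta+2B\sqrt\epsilon\big)^2 .$$

Fano's inequality gives $H(M,\hat S^N|Y^N,F^N,G^N)\le n\epsilon'$, where $\epsilon'\to0$ as $\epsilon\to0$ and $N\to\infty$. Below, joint entropies use counting measure for $\hat S$ and Lebesgue measure otherwise. We obtain

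$$nR\le\sum_jh(Y_j|F_j,G_j)-h(Y^N,\hat S^N|M,F^N,G^N)+n\epsilon' . \tag{14}$$

Following the pattern of the converse in [1], define

$$U_j=(M,F^N,G^{j-1},Y^{j-1},\hat S^{j-1},S_{j+1}^N),\qquad \Phi_j=h(Y^j,\hat S^j,S_{j+1}^N|M,F^N,G^j).$$

These entropies are finite. The noise and state entropies bound them below, and the power and moment assumptions bound them above. Given $F^N$, the gain $G_j$ is independent of $(M,S^N,G^{j-1},Z^{j-1})$. The chain rule therefore gives

$$\Phi_j-\Phi_{j-1}=h(Y_j,\hat S_j|U_j,G_j)-h(S_j|U_j).$$

Here $\Phi_0=h(S^N)$, and $\Phi_N$ is the entropy subtracted in (14). Sum over $j$, choose a block uniformly, and include its index in $U$. Then

$$LR\le h(Y|F,G)-h(S)+h(S|U)-h(Y,\hat S|U,G)+L\epsilon' .$$

Represent $(X,\hat S)$ as a function of $(U,S,G)$ and an independent uniform variable, and adjoin that variable to $U$. This leaves $h(S|U)$ unchanged and cannot increase $h(Y,\hat S|U,G)$. We now have an $L$-strategy. Expanding $h(S,Y,\hat S|U,G)$ in two ways gives

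$$h(S|U)+h(Z)=h(Y,\hat S|U,G)+h(S|U,\hat S,Y,G).$$

Apply (10) conditionally on $(F,G)$, and then Lemma 1(c). This yields

$$LR\le L\bar C(D)+\tfrac L2\gamma(D'-D)-\Delta_L+L\epsilon' .$$

Let $N\to\infty$ and $\epsilon\to0$, and then $\eta\to0$. ∎

### B. Proof of Theorem 2

We use the Donsker–Varadhan inequality $\mathbb E_\nu\psi\le\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}e^\psi$. Let $\xi\in\mathbb R^l$ have divergence $\varepsilon$ from $\mathcal N(m,vI)$. Taking $\psi$ linear, and then $\psi=\|\xi-m\|^2/(4v)$, gives

$$\|\mathbb E\xi-m\|^2\le2v\varepsilon,\qquad \mathbb E\|\xi-m\|^2\le v(4\varepsilon+2l). \tag{15}$$

Taking $\psi=\log(d\nu'/d\nu'')$ gives

$$\mathrm{KL}(\nu\|\nu'')\le2\,\mathrm{KL}(\nu\|\nu')+\log\mathbb E_{\nu'}\frac{d\nu'}{d\nu''}. \tag{16}$$

Finally, $x\log x\ge-1/e$ implies

$$\mathbb E_\nu\Big|\log\frac{d\nu}{d\nu'}\Big|\le\mathrm{KL}(\nu\|\nu')+1 . \tag{17}$$

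The next lemma says that a nearly Gaussian posterior forces the prior to be close to a mixture of Gaussians of variance $d$. On each component, the encoder is nearly affine. Set $J=\lceil(1+Q)\log((1+Q)L)\rceil$.

**Lemma 5.** *Let $L\ge3$, and let $a,d,v,b$ be as in (6). Let $Y=\phi(V,S)+Z$, with $Z\sim\mathcal N(0,I_L)$ independent of $(V,S)$. Let $m$ be a function of $V$, and suppose that*

$$\delta=\mathrm{KL}\big(S|V,Y\,\|\,\mathcal N(bY+m,vI)\big)<\infty .$$

*On an extended probability space there is a variable $T$ that determines $V$ and satisfies $T-(V,Y)-S$. There are also functions $c,u$ of $T$ such that*

$$\mathrm{KL}\big(S|T\,\|\,\mathcal N(c,dI)\big)\le110J^3(1+\delta), \tag{18}$$

$$\mathbb E\left|\log\frac{\varphi_1(Y-\phi(V,S))}{\varphi_1(Y-aS-u)}\right|\le110J^3(1+\delta). \tag{19}$$

*Proof.* Put $\rho=ab$. Then $v=d(1-\rho)$ and $\rho\le Q/(1+Q)$, so $\rho^{2J}\le(1-\rho)/L$.

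Given $V$, run the stationary Gibbs sampler $S_0,Y_0,S_1,Y_1,\dots$ for $P_{S,Y|V}$. That is, $Y_j$ is $\phi(V,S_j)$ plus fresh noise, and $S_{j+1}$ is drawn from the posterior given $(V,Y_j)$. Both $(V,S_j,Y_j)$ and $(V,S_{j+1},Y_j)$ have the law of $(V,S,Y)$. Write $u_j=\phi(V,S_j)-aS_j$, and take

$$(S,Y)=(S_{J+1},Y_J),\qquad T=(V,S_0),\qquad u=u_0,\qquad c=\frac{m+bu_0}{1-\rho}.$$

The required Markov property holds by construction.

*Step 1: the offsets $u_j$ move slowly.* Given $(V,S_0)$, the pair $(Y_0,S_1)$ has mean divergence $\delta$ from the density $\varphi_1(y-aS_0-u_0)\varphi_v(s-by-m)$. Conditioning this density on $s$ and using the chain rule gives

$$\mathrm{KL}\left(Y_0|V,S_0,S_1\,\Big\|\,\mathcal N\Big(\frac{u_0+a(S_0+S_1-m)}{1+\rho},\frac I{1+\rho}\Big)\right)\le\delta .$$

The variables $S_0,S_1$ are conditionally i.i.d. given $(V,Y_0)$. So the same bound holds with $u_1$ in place of $u_0$. By (15), both Gaussian means are within $L^2$ distance $\sqrt{2\delta/(1+\rho)}$ of $\mathbb E[Y_0|V,S_0,S_1]$. Thus $\mathbb E\|u_1-u_0\|^2\le8(1+\rho)\delta$. Stationarity and the triangle inequality give

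$$\mathbb E\|u_j-u_0\|^2\le16j^2\delta . \tag{20}$$

*Step 2: comparison with a Gaussian chain.* Given $T$, consider the reference chain started at $S_0$ with transitions

$$Y_j\sim\mathcal N(aS_j+u,I),\qquad S_{j+1}\sim\mathcal N(bY_j+m,vI).$$

The mean divergence of the true path up to $Y_J$ from the reference path is

$$J\delta+\frac12\sum_{j=0}^J\mathbb E\|u_j-u_0\|^2\le9J^3\delta .$$

In the reference chain, $S_j-c$ is autoregressive with coefficient $\rho$ and innovation variance $b^2+v=d(1-\rho^2)$. The law of $Y_J$ and its stationary law are therefore

$$\nu_J=\mathcal N\Big(ac+u+a\rho^J(S_0-c),\frac{1-\rho^{2J+1}}{1-\rho}I\Big),\qquad \nu_\infty=\mathcal N\Big(ac+u,\frac I{1-\rho}\Big).$$

A Gaussian integral gives

$$\log\mathbb E_{\nu_J}\frac{d\nu_J}{d\nu_\infty}=-\frac L2\log(1-\rho^{4J+2})+\frac{(1-\rho)a^2\rho^{2J}\|S_0-c\|^2}{1+\rho^{2J+1}} .$$

The first term is at most 1. For the second, note that $(1-\rho)(S_0-c)=\mathbb E[S_0-bY_0-m\,|\,T]$. By (15) and Jensen's inequality, this vector has mean square at most $v(4\delta+2L)$. Since $a^2v=\rho$, the second term has mean at most

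$$\frac{\rho^{2J+1}(4\delta+2L)}{1-\rho}\le4\delta+2 .$$

Data processing and (16) now give $\mathrm{KL}(Y|T\,\|\,\nu_\infty)\le22J^3\delta+3$.

The last transition, from $Y_J$ to $S_{J+1}$, adds $\delta$ to the divergence. Also,

$$\nu_\infty(y)\,\varphi_v(s-by-m)=\varphi_d(s-c)\,\varphi_1(y-as-u).$$

So, given $T$, the mean divergence $\varepsilon$ of $(S,Y)$ from this density satisfies $\varepsilon\le23J^3\delta+3$. Taking the marginal of $S$ proves (18).

*Step 3: the likelihood ratio.* Put $\zeta=Y-aS-u$ and $W=u_{J+1}-u_0$. The logarithm in (19) equals $\langle\zeta,W\rangle-\frac12\|W\|^2$. The vector $W$ is a function of $(T,S)$, and the chain rule gives $\mathrm{KL}(\zeta|T,S\,\|\,\mathcal N(0,I))\le\varepsilon$.

Let $\zeta'$ be the component of $\zeta$ along $W$, or along a fixed direction if $W=0$. Applying (15) with $l=1$ gives $\mathbb E\zeta'^2\le4\varepsilon+2$. By (20), the left side of (19) is at most

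$$\tfrac12\mathbb E\zeta'^2+\mathbb E\|W\|^2\le2\varepsilon+1+16(J+1)^2\delta\le110J^3(1+\delta).\qquad∎$$

We next need an anti-concentration bound. Eldan and Lee [19] used a lower bound on the Hessian of a log-density to obtain anti-concentration in a different problem. The version needed here has a short geometric proof.

**Lemma 6.** *Let $L\ge3$, $\kappa>0$ and $\xi\sim\mathcal N(0,I_L)$. If $\Psi:\mathbb R^L\to\mathbb R$ and $\Psi(s)-\frac\kappa2\|s\|^2$ is convex, then $\Psi(\xi)$ has a density bounded by $5/(\kappa\sqrt{L-2})$.*

*Proof.* For $t>\min\Psi$, let $\mathcal K_t=\{\Psi\le t\}$ and $p(t)=\mathbb P\{\xi\in\mathcal K_t\}$. Conditional on $\xi\in\mathcal K_t$, let $z$ be the mean of $\xi$, and let $Lx$ be the mean of $\|\xi-z\|^2$. Jensen's inequality gives $\Psi(z)\le t-\kappa Lx/2$. By convexity, for $\varepsilon>0$,

$$\mathcal K_{t+\varepsilon}\subseteq z+\Big(1+\frac{2\varepsilon}{\kappa Lx}\Big)(\mathcal K_t-z).$$

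The Gaussian measure of $z+r(\mathcal K_t-z)$ has derivative at $r=1$ equal to

$$\int_{\mathcal K_t}\big(L-\langle s,s-z\rangle\big)\varphi_1(s)\,ds=p(t)L(1-x).$$

So the upper right derivative of $p$ at $t$ is at most $2p(t)(1-x)/(\kappa x)$. In particular, $x\le1$.

The conditioned law has divergence $-\log p(t)$ from $\mathcal N(0,I)$. By the Gaussian maximum-entropy bound, this is at least $\frac L2(x-1-\log x)$. Since $xe^{1-x}\le e^{-(1-x)^2/2}$ on $(0,1]$,

$$p(t)\frac{1-x}x\le e(1-x)\big(xe^{1-x}\big)^{L/2-1}\le e(1-x)e^{-(L-2)(1-x)^2/4}\le\sqrt{\frac{2e}{L-2}} .$$

The function $p$ is continuous, because the level sets of $\Psi$ are null. It is therefore Lipschitz with the stated constant, as $2\sqrt{2e}<5$. ∎

*Proof of Theorem 2.* We may assume that $\delta_1,\delta_2<\infty$. Then $S$ has a conditional density $p(s|U)$. Apply Lemma 5 with index 1, and put

$$q_U(s)=\mathbb E[\varphi_{d_1}(s-c)\,|\,U].$$

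By (18) and convexity of divergence,

$$\mathrm{KL}(S|U\,\|\,q_U)\le110J^3(1+\delta_1). \tag{21}$$

The function $\log q_U(s)+\|s\|^2/(2d_1)$ is finite and convex, since it is the logarithm of a Laplace transform.

Now apply Lemma 5 with index 2, obtaining $T$ and $u$. We drop this index except on $d_2$ and $\delta_2$. Because $K$ is a function of $(U,S)$, Bayes' rule gives, almost surely,

$$p(S|V,Y)=\frac{p(S|U)\,\varphi_1(Y-\phi(U,S))}{\Omega},\qquad \Omega=P_{K|U}(K|U)\,p(Y|V).$$

Define the following function, which is determined by $(T,Y)$:

$$\Psi(s)=\log\frac{q_U(s)\,\varphi_1(Y-as-u)}{\Omega\,\varphi_v(s-bY-m)} .$$

It is strongly convex with parameter

$$\kappa=-\frac1{d_1}-a^2+\frac1v=\frac1{d_2}-\frac1{d_1}.$$

At the true state,

$$\Psi(S)=\log\frac{p(S|V,Y)}{\varphi_v(S-bY-m)}-\log\frac{p(S|U)}{q_U(S)}-\log\frac{\varphi_1(Y-\phi(U,S))}{\varphi_1(Y-aS-u)} .$$

By (17), (19) and (21),

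$$\mathbb E|\Psi(S)|\le B:=222J^3(1+\delta_1+\delta_2).$$

Given $(T,Y)$, let $\tilde S\sim\mathcal N(bY+m,vI)$. After rescaling, Lemma 6 bounds the conditional density of $\Psi(\tilde S)$ by $5/(\kappa v\sqrt{L-2})$. Since $T-(V,Y)-S$, the mean divergence of $S$ from $\tilde S$ given $(T,Y)$ is exactly $\delta_2$. The Donsker–Varadhan inequality with $\psi=-|\Psi|/B$ gives

$$\delta_2\ge-1-\mathbb E\log\mathbb E\big[e^{-|\Psi(\tilde S)|/B}\,\big|\,T,Y\big]\ge-1-\log\frac{10B}{\kappa v\sqrt{L-2}} .$$

Finally, $\kappa v\ge(1-d_2/d_1)/(1+Q)$, and $J/\log L$ is bounded in terms of $Q$. This proves (7). ∎

### C. Completion of the converse

Fix $\eta\in(0,1)$. By the definition of $d_*$,

$$w(f)=\mathbb P\{d(G)\ge(1-\eta)d_*(f)\,|\,F=f\}>0 .$$

Let $L$ be large, and consider an $L$-strategy with $\mathbb E\,\delta(F,G)\le\log L$. Call $f$ *good* if $w(f)\ge1/\log L$ and $\mathbb E[\delta(F,G)|F=f]\le\log^2L$. By Markov's inequality, $F$ fails to be good with probability at most

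$$\varepsilon_L=\mathbb P\{w(F)<1/\log L\}+1/\log L ,$$

which tends to zero.

For a good $f$, there is a gain $g_1$ with $d(g_1)\ge(1-\eta)d_*(f)$ and $\delta(f,g_1)\le\log^3L$. Let $g$ satisfy $d(g)\le(1-\eta)^2d_*(f)$, so that $1-d(g)/d(g_1)\ge\eta$. Either $\delta(f,g)>\log L$, or $1+\delta(f,g_1)+\delta(f,g)\le3\log^3L$. In the second case, apply Theorem 2 to the law of $(U,S)$ given $F=f$. In both cases,

$$\delta(f,g)\ge\tfrac12\log L-6\log\log L+\log(c_Q\eta/3).$$

Averaging over $(F,G)$ gives, for all large $L$,

$$\Delta_L\ge\Big(\mathbb P\{d(G)\le(1-\eta)^2d_*(F)\}-\varepsilon_L\Big)\Big(\tfrac12\log L-6\log\log L+\log\frac{c_Q\eta}3\Big). \tag{22}$$

Strategies with $\mathbb E\,\delta(F,G)>\log L$ satisfy this bound trivially.

Letting $L\to\infty$ and then $\eta\to0$ gives $\liminf\Delta_L/\log L\ge\beta/2$. If $(F,G)$ takes finitely many values, the probability in (22) equals $\beta$ for a small fixed $\eta$, and $\varepsilon_L=1/\log L$ for large $L$. In that case $\Delta_L\ge\frac\beta2\log L-O(\log\log L)$. Together with Lemma 4 and part (ii), these bounds prove part (i).

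For part (iii), take $k$ copies of an $L$-strategy that are conditionally independent given $F$ and share the same gain. They form a $kL$-strategy, and the divergences add. Thus $\Delta_{kL}\le k\Delta_L$. If $\beta>0$, then $\Delta_{kL}>0$ for large $k$, so $\Delta_L>0$ and Lemma 4 gives $C_L(D)<\bar C(D)$. If $\beta=0$, Lemma 4 and part (ii) give equality. This completes the proof of Theorem 1.

**Numerical Example:** Take $D=Q=1$, with no forecast. For the Rayleigh law $p_G(g)=2ge^{-g^2}$ and the power $P=2.5$ used in [5], water-filling gives $\lambda\approx0.220$ and $\bar C\approx0.572$ nats. The silent blocks have $d=Q$, and all others have $d<Q$. Hence $\beta=e^{-\lambda}\approx0.80$.

Next let $G^2=3$ with probability $0.1$ and $G^2=6$ with probability $0.9$. Formula (5) gives the following values.

| $P$ | $t$ (weak, strong) | $d$ (weak, strong) | $\beta$ |
|---|---|---|---|
| $14/60$ | $1/4,\ 3/2$ | $25/29,\ 25/31$ | $0.9$ |
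| $19/60$ | $1/2,\ 2$ | $9/11,\ 9/11$ | $0$ |
| $29/60$ | $1,\ 3$ | $4/5,\ 16/19$ | $0.1$ |

The coefficient jumps as $P$ crosses $19/60$. At that power the interference is free even for $L=1$. Every fading law with two distinct values $g_1,g_2$ has exactly one such power, at the water level $1/\lambda=g_1^{-2}+g_2^{-2}$.

## V. Conclusion

For i.i.d. block fading under the conditions of Theorem 1, learning the gains causally costs $(\beta+o(1))\frac{\log L}{2L}$, even with unlimited look-ahead on the state. To leading order, the loss is $\frac12\log L$ nats for each block whose optimal distortion is below the largest value that the forecast allows. The term of order $1/L$ remains open. So does the case $D<Q$ when the transmitter may postpone its reconstruction until all gains are known.
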